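\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\M}{\mathcal M}

\begin{document}
\title{Tight Bounds for Rate-Oblivious Coflow Ordering\\ in $K$-Core Optical Circuit Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coflow schedulers for $K$-core optical circuit switching (OCS) networks commonly fix a priority order before they allocate flows and schedule circuits. The $O(K)$-approximation of Wang, Shen, Tian, and Tao computes its order from two summaries. Demands are reduced to per-port volumes and flow counts. The network is reduced to its number of cores, aggregate rate, and reconfiguration delay. This paper determines what each summary costs in total weighted coflow completion time (CCT) under \textit{not-all-stop} reconfiguration. We consider algorithms in which every core gives priority according to the order, while flow allocation is unrestricted and may use the whole input.

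If the order uses the demand summary, the approximation ratio is at least $K/4$, even when all rates are known. If it uses the complete demands and the network summary, the ratio is $\Omega(\log K)$. Both bounds allow randomization and unlimited running time. The second is tight: one order, computed in polynomial time from the workload and $K$ alone, supports an $O(\log K)$-approximation on every $K$-core network with arbitrary release times. If $K$ is also hidden, then for nondecreasing $g\ge1$ a ratio of $O(g(K))$ is attainable exactly when $\sum_K1/(Kg(K))$ converges. These results hold whether flow splitting is allowed or forbidden, with the optimum subject to the same rule.
\end{abstract}

\section{Introduction}
A communication stage of a data-parallel job ends when its slowest transfer ends. The \textit{coflow} abstraction \cite{coflow} therefore treats the transfers of a stage as one unit, and schedulers seek to minimize the total weighted coflow completion time (CCT). Many of them first rank the coflows and then let the switches enforce the ranking. On one packet switch, this separation costs only a constant factor \cite{sincronia,shafiee}.

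Wang, Shen, Tian, and Tao \cite{source} apply this design to $K$ parallel optical circuit switching (OCS) cores with different rates. They obtain ratios of $32K$ for zero release times and $32K+2$ in general. Their order comes from a linear program (LP) that reads only part of the input. For each coflow and port, it reads the traffic volume and the number of flows. From the network, it reads $K$, the aggregate rate $R$, and the reconfiguration delay $\delta$. Individual flow sizes and core rates enter only after the order is fixed. As a result, the order can be computed from port counters, and it stays valid when bandwidth is redistributed among the cores.

We ask how far the $O(K)$ guarantee can be improved while keeping either property. The obstacle is that the cost of a coflow depends on how its flow sizes compare with the core rates. Very small flows can spread their reconfigurations over all cores, whereas larger ones may all need the same fast core. An order computed from a summary does not know where this boundary lies.

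Our results concern \textit{order-based} algorithms, in which every core gives priority according to one common order. Allocation and all other decisions may use the whole input. The contributions are the following.
\begin{itemize}
\item If the order sees the demands only through per-port volumes and flow counts, the ratio is at least $K/4$ (Theorem~\ref{thm:port}). The analysis in \cite{source} is thus tight up to a constant, and no change of allocation rule removes the factor $K$.
\item If the order sees all demands but only $K$, $R$, and $\delta$ of the network, the best ratio is $\Theta(\log K)$ (Theorems~\ref{thm:rate} and~\ref{thm:upper}). The lower bound needs only two distinct rates. The matching order uses neither $R$ nor $\delta$, and it serves both split and unsplit schedules, each compared with its own optimum.
\item If the order sees nothing of the network, then for nondecreasing $g\ge1$ a ratio of $O(g(K))$ for all $K$ is possible if and only if $\sum_K1/(Kg(K))<\infty$ (Theorems~\ref{thm:nec} and~\ref{thm:suf}). For example, $O(\log K(\log\log K)^2)$ is possible, while $O(\log K\log\log K)$ is not.
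\item For electrical packet switching (EPS) cores without splitting, the best ratio of an order that sees all demands but not the individual rates lies between $\Omega(\log K/\log\log K)$ and $O(\log K)$ (Corollary~\ref{cor:eps}).
\end{itemize}
The lower bounds need no complexity assumption. The upper bounds have large constants and are statements about growth in $K$. Throughout, $O(\log K)$ means $O(1+\log K)$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} presents and analyzes the matching algorithm. Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:related}
We group earlier results by architecture and then turn to scheduling with unknown speeds. Table~\ref{tab:related} compares ordering rules for multi-core OCS networks.

\begin{table*}[t]
\centering
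\caption{Comparison among Ordering Rules for $K$-Core OCS Networks}
\label{tab:related}
\begin{tabular}{lllll}
\toprule
Work & Demand data used & Network data used & Upper bound & Lower bound for all such rules\\
\midrule
Wang \textit{et al.} \cite{prior} & largest port volume & $R,\delta$ & depends on the workload & --\\
Wang \textit{et al.} \cite{source} & port volumes and counts & $K,R,\delta$ & $32K+2$ & --\\
\midrule
This paper & port volumes and counts & all & $32K+2$, by \cite{source} & $K/4$\\
This paper & all & $K,R,\delta$ & $O(\log K)$ & $(\log_2K)/28$\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Coflow Scheduling in Single-Core Networks}
For one EPS core, orders computed from port volumes give ratios of $4$ without release times and $5$ with them \cite{sincronia,shafiee}. Iterated rounding gives smaller constants \cite{rs,stable}. Beating $2$ by any fixed amount is NP-hard, already for concurrent open shop \cite{ss}. Sunflow \cite{sunflow} achieves a constant ratio for one coflow on a \textit{not-all-stop} OCS core.

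\subsection{Coflow Scheduling in Multi-Core Networks}
Weaver \cite{weaver} allocates the flows of one coflow to heterogeneous EPS cores. The multi-core OCS problem was introduced in \cite{prior}, with a guarantee that depends on the workload. The closest work to ours is \cite{source}, which removes that dependence. Chen \cite{chen} has since used iterative relaxation to obtain a constant-factor approximation for non-splitting coflow scheduling, in a model that includes \textit{not-all-stop} cores. Our upper bound does not compete with algorithms that use the rates throughout. For orders that do not use them, we know of no earlier guarantee below $O(K)$ and no lower bound that grows with $K$.

\subsection{Scheduling with Unknown Speeds}
Epstein \textit{et al.} \cite{universal} construct one job sequence that is $4$-approximate on a single machine however its speed varies. We adopt their idea of doubling the weight of postponed jobs. On one machine, the best set to postpone does not depend on the speed. Here it does, and this causes the logarithm. Speed-robust scheduling \cite{robust,robustsum} commits to bags of jobs, rather than an order, before speeds are revealed. Goel and Estrin \cite{goel} study a related question in network design, where one tree must serve all concave costs.

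Our execution stage uses known tools: geometric time windows \cite{hall}, the slots of Shmoys and Tardos \cite{st}, Beck--Fiala rounding \cite{bf}, and greedy circuit scheduling \cite{sunflow,source}. The fractional allocation in Lemma~\ref{lem:dom} is related in spirit to load balancing on hierarchical servers \cite{hier}.

\section{System Model and Problem Formulation}\label{sec:model}
The network and traffic models are those of \cite{source}. Table~\ref{tab:notation} lists the main symbols.

\begin{table}[t]
\centering
\caption{Mathematical Notation}
\label{tab:notation}
\begin{tabular}{ll}
\toprule
Notation & Definition\\
\midrule
$K,\ r^k,\ R$ & number of cores, rate of core $k$, sum of rates\\
$\delta$ & reconfiguration delay\\
$\theta^k(d)$ & duration $\delta+d/r^k$ of size $d$ on core $k$\\
$\M$ & index set of the coflows\\
$w_m,\ a_m,\ T_m$ & weight, release time, and CCT of $C_m$\\
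$\rho_{m,p},\ \tau_{m,p}$ & volume and flow count of $C_m$ at port $p$\\
$w^\pi_m$ & weight of $C_m$ and all later coflows in $\pi$\\
$\omega_\sigma(t)$ & weight unfinished at time $t$ in schedule $\sigma$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Network Architecture}
There are $N$ ingress ports and $N$ egress ports, each attached to all $K$ cores. The cores have rates $r^1\ge\dots\ge r^K>0$, and $R=\sum_kr^k$. Sending $d>0$ units from ingress $i$ to egress $j$ on core $k$ occupies both ports on that core for an uninterrupted half-open interval of length $\theta^k(d)=\delta+d/r^k$, where $\delta\ge0$. On each core, a port serves one transfer at a time. As in \cite{source}, EPS cores are modeled by $\delta=0$.

\subsection{Traffic Abstraction}
A \textit{workload} consists of coflows $C_m$, $m\in\M$. Each has a nonzero $N\times N$ demand matrix, a weight $w_m>0$, and a release time $a_m\ge0$. The positive entries of the matrix are its flows, and $d_f$ is the size of flow $f$. We write $\rho_{m,p}$ and $\tau_{m,p}$ for the total size and the number of the flows of $C_m$ at port $p$. For $S\subseteq\M$, let $w(S)=\sum_{m\in S}w_m$. Our constructions are padded with unused ports where necessary.

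\subsection{Problem Definition}
In the \textit{splitting mode}, a flow may be divided into subflows, at most one per core, and each subflow pays $\delta$. This is the problem defined in \cite{source}. In the \textit{non-splitting mode}, which the algorithm of \cite{source} obeys, each flow is a single subflow. No subflow of $C_m$ starts before $a_m$, and $T_m$ is the time at which the last one ends. A schedule $\sigma$ has cost
\begin{equation}\label{eq:cost}
\sum_mw_mT_m=\int_0^\infty\omega_\sigma(t)\,dt,\qquad \omega_\sigma(t)=\sum_{m:\,T_m>t}w_m.
\end{equation}
Ratios are measured against the best of all feasible schedules in the same mode. For randomized algorithms, we take the expected cost on a fixed instance.

\subsection{Order-Based Algorithms}
A schedule \textit{follows} an order $\pi$ of the coflows if only blocked subflows are overtaken. Precisely, suppose that subflow $e$ starts on core $k$ at time $t$. Let $e'$ be a subflow on core $k$ that shares a port with $e$, starts after $t$, and belongs to an already released coflow that precedes the coflow of $e$ in $\pi$. Then at time $t$, some port of $e'$ must be occupied on core $k$ by a subflow other than $e$.

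An \textit{order-based algorithm} has two stages. An \textit{ordering rule} produces $\pi$. An \textit{executor}, which sees the entire instance, then produces any schedule that follows $\pi$. The ordering rule always sees weights and release times. We call it
\begin{itemize}
\item \textit{port-based} if it also sees the network, but of the demands only the numbers $\rho_{m,p}$ and $\tau_{m,p}$;
\item \textit{rate-oblivious} if it also sees the demands, but of the network only $K$, $R$, and $\delta$;
\item \textit{network-oblivious} if it also sees the demands, but none of $K$, $\delta$, or the rates.
\end{itemize}

The \textit{greedy scheduler} of a core scans its waiting subflows in the order $\pi$, initially and after every completion, and starts each one whose ports are idle. Running it on consecutive groups of $\pi$, one group after another, yields a schedule that follows $\pi$. Hence the algorithms of \cite{source,prior} are order-based. When ties are broken using the same data, their rules are both port-based and rate-oblivious.

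\section{Lower Bounds for Coflow Ordering}\label{sec:lower}
All instances in this section have zero release times. The schedules that bound the optimum never split a flow. In the OCS bounds the algorithm may split, so those bounds hold in both modes.

\subsection{Blocking on a Fast Core}
Let $w^\pi_h$ be the total weight of $C_h$ and the coflows after it in $\pi$. For every order,
\begin{equation}\label{eq:tail}
\sum_hw_hw^\pi_h=\frac12\Big(\sum_hw_h\Big)^2+\frac12\sum_hw_h^2.
\end{equation}
In particular, for any random order of $n$ unit-weight coflows, some $h$ has $\mathbb E[w^\pi_h]\ge(n+1)/2$.

\begin{lemma}[Blocking Bound]\label{lem:block}
Suppose that release times are zero and each egress port receives traffic from at most one ingress port. In a schedule that follows $\pi$, suppose that the subflows of $C_h$ at ingress $i$ on core $1$ have total duration at least $L$, and that every other coflow has a subflow there. Then the cost is at least $Lw^\pi_h$.
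\end{lemma}
\begin{IEEEproof}
While a subflow occupies $i$ on core $1$, no other subflow on that core occupies $i$ or an egress port fed by $i$. It therefore cannot overtake a subflow at $i$ of an earlier coflow. So core $1$ serves ingress $i$ in the order $\pi$, and neither $C_h$ nor a later coflow finishes before $L$.
\end{IEEEproof}

To apply the lemma, we give each coflow \textit{anchors}. These are flows of size $1$, which is too large for the slow cores.

\subsection{Port-Based Ordering (OCS Cores)}
\begin{thm}\label{thm:port}
For every $K\ge2$ and in either mode, every order-based algorithm with a port-based rule, possibly randomized, has ratio at least $K/4$ on some $K$-core instance with $\delta=1$.
\end{thm}
\begin{IEEEproof}
Let $q=K^2$ and $\varepsilon=K^{-5}$. Core $1$ has rate $2K^2$, and the other cores have rate $(K+1)\varepsilon$. There are $K$ unit-weight coflows.

Each coflow owns an ingress port called its hub, $q-1$ auxiliary ingress ports, and $3q-2$ labeled egress ports. Label $0$ occurs $q-1$ times, label $1$ occurs $q$ times, and each of $2,\dots,q$ occurs once. An egress port with label $x$ receives one flow, of size $x+\varepsilon$. The coflow takes one of two forms.
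\begin{itemize}
\item \textit{Light:} the hub sends to label $q$ and to all labels $0$. Auxiliary port $l\in\{1,\dots,q-1\}$ sends to labels $l$ and $1$.
\item \textit{Heavy:} the hub sends to all labels $1$. Auxiliary port $l$ sends to labels $l+1$ and $0$.
\end{itemize}
In both forms, the hub has $q$ flows of total size $q(1+\varepsilon)$, and auxiliary port $l$ has two flows of total size $l+1+2\varepsilon$. Each coflow also sends an anchor from every other hub to a fresh egress port.

In instance $h$, coflow $C_h$ is heavy and the others are light. All $K$ instances have the same $\rho_{m,p}$ and $\tau_{m,p}$, and hence the same distribution of $\pi$. Choose $h$ with $\mathbb E[w^\pi_h]\ge(K+1)/2$.

A flow of size at least $1$ that avoids core $1$ takes at least $1/((K^2-1)\varepsilon)>K^3\ge qw^\pi_h$ time. If there is no such flow, Lemma~\ref{lem:block} applies at the hub of $C_h$ with $L=q$. The expected cost is therefore at least $K^2(K+1)/2$.

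For the optimum, distribute the $(K-1)(K+1)$ flows of size $\varepsilon$ at each light hub evenly over the slow cores. They finish by $K+2$. Send everything else on core $1$, anchors first. Each ingress port has volume at most $2K^2$, so its transmission time on core $1$ is at most $1$. All light coflows finish by $K+2$, and $C_h$ finishes by $K+q$. The cost is at most
\[
(K-1)(K+2)+K+K^2<2K(K+1).
\]
Dividing the two bounds gives $K/4$.
\end{IEEEproof}

\subsection{Rate-Oblivious Ordering (OCS Cores)}
We next build a single workload in which any chosen coflow can be made the most expensive one by redistributing the rates.

\begin{lemma}[Hidden Bottleneck]\label{lem:hidden}
Let $\emptyset\ne\M\subseteq\{1,\dots,n\}$. Let the weights $w_h$, $h\in\M$, be nonincreasing in $h$, with $2^{-h}\le w_h\le1$. There are a workload with these weights and a number $R$ with the following property. For every $h\in\M$ and $4^h<K\le4^{n+1}$, there is a $K$-core network with $\delta=1$ and aggregate rate $R$ on which, for every $\pi$, any schedule following $\pi$ costs at least $w^\pi_h/(7w_h)$ times the non-splitting optimum.
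\end{lemma}
\begin{IEEEproof}
Set
\begin{gather*}
Q=4^nn(n+2),\qquad q_j=Q/2^j,\qquad R=n+Q+1,\\
\varepsilon=1/(2^n4^{n+1}nQ^2),\qquad d_j=\varepsilon^{n+1-j}\quad(0\le j\le n).
\end{gather*}
Coflow $C_j$ has one anchor and $q_j$ \textit{ordinary} flows of size $d_j$. All flows leave the same ingress port for distinct egress ports.

Given $h$ and $K$, let cores $2,\dots,K$ have rate $Qd_{h-1}$. Their total rate is at most $d_h/(2^nnQ)<1$. Core $1$ receives the rest of $R$. Apart from reconfiguration, core $1$ can transmit the entire workload in one time unit. Likewise, any slow core can transmit all ordinary flows of the coflows $C_j$ with $j<h$ in one time unit.

A flow of size at least $d_h$ that avoids core $1$ takes at least $2^nnQ$ time. Its coflow then costs at least $nQ\ge q_hw^\pi_h$. If there is no such flow, Lemma~\ref{lem:block} gives the same lower bound $q_hw^\pi_h$.

For the optimum, core $1$ serves the anchors and then the ordinary flows of $C_j$, $j\ge h$, by decreasing $j$. Such a coflow finishes by $n+1+2q_j$. The remaining flows are dealt in round-robin fashion to $4^h$ slow cores, again by decreasing $j$. For $j<h$, coflow $C_j$ then finishes by $n+2+2q_j/4^h$. The cost is at most
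\begin{multline*}
n(n+2)+\sum_{j\ge h}2w_jq_j+\sum_{j<h}\frac{2q_j}{4^h}\\
\le\frac{Q}{4^n}+4w_hq_h+\frac{2Q}{4^h}\le7w_hq_h,
\end{multline*}
where the last step uses $Q/4^h=2^{-h}q_h\le w_hq_h$.
\end{IEEEproof}

\begin{thm}\label{thm:rate}
For every $K$ and in either mode, every order-based algorithm with a rate-oblivious rule, possibly randomized, has ratio at least $(\log_2K)/28$ on some $K$-core instance with $\delta=1$ and unit weights.
\end{thm}
\begin{IEEEproof}
The claim is trivial for $K\le4$. Otherwise, choose $n$ with $4^n<K\le4^{n+1}$, and apply Lemma~\ref{lem:hidden} to $n$ unit weights. The rule has the same input for all $n$ networks. On one of them $\mathbb E[w^\pi_h]\ge(n+1)/2$, so the ratio is at least $(n+1)/14\ge(\log_2K)/28$.
\end{IEEEproof}

\begin{thm}\label{thm:nec}
Let $g\ge1$ be nondecreasing. Suppose that, in one of the modes, an order-based algorithm with a network-oblivious rule, possibly randomized, has ratio $O(g(K))$ on all $K$-core OCS networks for all $K$. Then $\sum_K1/(Kg(K))<\infty$.
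\end{thm}
\begin{IEEEproof}
Scale $g$ up so that the ratio is at most $g(K)$, and put $g_h=g(4^h+1)$. Fix $n$, and let $\M=\{1\le h\le n:g_h\le2^h\}$ and $w_h=1/g_h$. If $\M\ne\emptyset$, Lemma~\ref{lem:hidden} with $K=4^h+1$ gives $\mathbb E[w^\pi_h]\le7w_hg_h=7$ for every $h\in\M$. The distribution of $\pi$ does not depend on $h$. Thus \eqref{eq:tail} gives $w(\M)^2/2\le7w(\M)$, so $w(\M)\le14$.

Each omitted index has $1/g_h<2^{-h}$. As $n$ is arbitrary, $\sum_{h\ge1}1/g_h\le15$. Finally, the terms $1/(Kg(K))$ with $4^h<K\le4^{h+1}$ sum to at most $(\ln4)/g_h$.
\end{IEEEproof}

\subsection{Rate-Oblivious Ordering (EPS Cores)}
\begin{thm}\label{thm:eps}
For $\delta=0$ in the non-splitting mode, every order-based algorithm with a rate-oblivious rule, possibly randomized, has ratio $\Omega(\log K/\log\log K)$.
\end{thm}
\begin{IEEEproof}
For large $K$, let $n\ge2$ be the largest integer with $2^nn^{2n+2}<K$. Then $n=\Omega(\log K/\log\log K)$. Put $q_j=2^{n-j}n^2$ and $d_j=n^{-2(n+1-j)}$. For $1\le j\le n$, the unit-weight coflow $C_j$ has one anchor and $q_j/d_j$ ordinary flows of size $d_j$. All flows leave one ingress port, and fewer than $K$ are ordinary.

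In network $h$, core $1$ has rate $1$ and the others have rate $nd_{h-1}/q_h$. Since $\delta=0$, scaling all rates changes no ratio, so we may treat these networks as having the same $R$. A flow of size at least $d_h$ takes at least $nq_h$ time on a slow core. Together with Lemma~\ref{lem:block}, this shows that the algorithm pays at least $q_hw^\pi_h$.

For the optimum, schedule core $1$ as in Lemma~\ref{lem:hidden}. Give each ordinary flow of $C_j$, $j<h$, its own slow core, where it finishes by $q_h/n$. The cost is at most $n^2+4q_h+q_h\le6q_h$. For some $h$, the ratio is therefore at least $(n+1)/12$.
\end{IEEEproof}

\section{Rate-Oblivious Coflow Scheduling}\label{sec:upper}
This section matches Theorems~\ref{thm:rate} and~\ref{thm:nec}. The main step is to find, for a weight budget $W$, one set of coflows of weight $O(W\log K)$ to postpone. On every $K$-core network, postponing it must be nearly as helpful as postponing the best set of weight $W$.

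\subsection{Algorithm Framework}
\subsubsection{Fractional Flow Allocation}
Fix a network, a mode, and a horizon $T$. In the splitting mode, every core is \textit{admissible} for every size. In the non-splitting mode, core $k$ is admissible for size $d$ if $\theta^k(d)\le T$. In both cases the admissible cores form a prefix of $1,\dots,K$, which can only shrink as $d$ grows.

A \textit{fractional allocation} gives each flow $f$ a probability vector $(z^k_f)_k$ supported on its admissible cores. Its \textit{load} is
\[
\max_{p,k}\sum_{f\text{ at }p}z^k_f\,\theta^k(d_f).
\]
A set of coflows is \textit{$T$-feasible} if it is released by $T$ and has a fractional allocation of load at most $T$ at horizon $T$. This property passes to subsets and to larger $T$.

The coflows that a schedule completes by $T$ are $T$-feasible. Indeed, a subflow carrying a fraction $z$ of $f$ on core $k$ lasts at least $z\theta^k(d_f)$.

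\subsubsection{LP-Guided Postponement}
For a nonnegative function $\phi$ of the flow size, let $\phi(S,p)$ be the sum of $\phi(d_f)$ over the flows at port $p$ of the coflows in $S$. Given $W$, define
\[
\Lambda(\phi)=\min_{\substack{y\in[0,1]^{\M}\\ \sum_mw_my_m\le W}}\ \max_p\sum_m(1-y_m)\,\phi(\{m\},p).
\]
This LP does not involve the network, and its value is monotone in $\phi$. For an optimal $y$, put $Y(\phi)=\{m:y_m>1/2\}$. Then $w(Y(\phi))\le2W$, and
\begin{align}
S\cap Y(\phi)=\emptyset&\ \Rightarrow\ \phi(S,p)\le2\Lambda(\phi)\text{ for all }p,\label{eq:up}\\
w(\M\setminus A)\le W&\ \Rightarrow\ \phi(A,p)\ge\Lambda(\phi)\text{ for some }p.\label{eq:down}
\end{align}
We postpone $Y(\phi)$ for $O(\log K)$ functions $\phi$, chosen as follows.

\subsubsection{Size Bands}
Let $\chi_a(d)=\mathbf 1[d\ge a]$. A size $d$ occurring in the workload is \textit{oversized} if $\Lambda(\chi_d)=0$. Otherwise, its \textit{level} is the least integer $j\ge0$ with $\Lambda(\chi_d)\le2^j$. The sizes of one level are consecutive and form a \textit{band}. Larger sizes have lower levels.

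Let $J$ be the highest level and $\kappa=\lceil\log_2K\rceil$. A band of level $j$ is \textit{inner} if $\kappa<j\le J-\kappa$, and \textit{outer} otherwise. Number the nonempty outer bands $1,\dots,n$ by level, so that $n\le2\kappa+1$. For an interval $V\subseteq\{1,\dots,n\}$, let $\phi_V(d)=d$ if $d$ lies in an outer band whose number is in $V$, and let $\phi_V(d)=0$ otherwise.

\subsection{Approximation Algorithm}
Algorithm~\ref{alg:post} computes the postponed set $X_K(W)$. Algorithm~\ref{alg:main} turns these sets into an order and executes it. Only the execution stage uses the rates, the delay, and the mode.

\begin{algorithm}[t]
\caption{Postponed Set $X_K(W)$}\label{alg:post}
\textbf{Input:} workload; bound $K$ on the number of cores; budget $W$
\begin{algorithmic}[1]
\State Compute the bands
\State Partition $\{1,\dots,n\}$ into singleton blocks
\While{more than one block remains}
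\State Merge the two adjacent blocks whose union $V$ minimizes $\Lambda(\phi_V)$
\EndWhile
\State $\mathcal V\gets$ all blocks that appeared, including singletons
\State $\Phi\gets\{d\mapsto d\}\cup\{\phi_V:V\in\mathcal V\}$
\State Add $\chi_a$ to $\Phi$ for the smallest size $a$ of each outer band
\State Add $\chi_a$ to $\Phi$ for the smallest inner size and the smallest oversized size, where these exist
\State $Y_0\gets\{m:w(\{m':a_{m'}\ge a_m\})\le W\}$
\State \Return $Y_0\cup\bigcup_{\phi\in\Phi}Y(\phi)$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Rate-Oblivious Multi-Coflow Scheduling}\label{alg:main}
\begin{algorithmic}[1]
\Statex $\triangleright$ COFLOW ORDERING (workload and $K$ only)
\State $W_j\gets2^j\min_mw_m$ and $X_j\gets X_K(W_j)$ for $j=0,1,\dots$, until $X_j=\M$
\State $\operatorname{rank}(m)\gets\min\{j:m\in X_j\}$ for all $m$
\State $\pi\gets$ coflows by nonincreasing rank
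\Statex $\triangleright$ FLOW ALLOCATION AND CIRCUIT SCHEDULING
\State $b_0\gets\delta+\min_fd_f/R$;\quad $L_{-1}\gets\emptyset$
\For{$\ell=0,1,\dots$, until all coflows are scheduled}
\State $b_\ell\gets2^\ell b_0$
\State $L_\ell\gets$ longest $b_\ell$-feasible prefix of $\pi$
\State Schedule $L_\ell\setminus L_{\ell-1}$ in $[24b_\ell,48b_\ell)$ by Lemma~\ref{lem:round}
\EndFor
\end{algorithmic}
\end{algorithm}

\textit{Time complexity:} Algorithm~\ref{alg:post} solves one LP per distinct size and $O(1+n^2)$ further LPs. Once $W_j\ge w(\M)$, we have $Y_0=\M$, so there are polynomially many budgets. Feasibility of a prefix is also an LP. The whole workload is $b_\ell$-feasible once $b_\ell$ exceeds every release time and $\sum_f\theta^1(d_f)$. Both algorithms thus run in polynomial time.

\subsection{Analysis of Performance Guarantees}
For a given network and mode, call $X\subseteq\M$ \textit{safe for $W$} if $\M\setminus X$ is $224T$-feasible whenever some schedule $\sigma$ has $\omega_\sigma(T)\le W$. Safety is preserved by enlarging $X$ and by decreasing $W$. The analysis has three steps.
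\begin{enumerate}
\item Counts above a size threshold and volumes in a size interval control the load on any network (Lemma~\ref{lem:dom}).
\item The functions in $\Phi$ control these quantities for the outer bands. The inner bands need only their total volume and count. Hence $X_K(W)$ is safe (Lemmas~\ref{lem:cover} and~\ref{lem:safe}).
\item Safe sets give a good order and a good schedule (Lemmas~\ref{lem:round} and~\ref{lem:order}).
\end{enumerate}

\subsubsection{Load Bound for Flow Allocation}
Fix a network, a mode, and a horizon $T$. A multiset of sizes \textit{fits in $\lambda T$} if, viewed as flows at one port, it has a fractional allocation of load at most $\lambda T$. Admissibility still refers to $T$. Shrinking or deleting elements preserves fitting, and the values of $\lambda$ add under multiset union. The \textit{volume in $[a,b]$} of a multiset is the sum of its elements in $[a,b]$.

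\begin{lemma}[Interval Domination Bound]\label{lem:dom}
Let $F$ be a set of flows, each with an admissible core, and let $F_p$ be the multiset of their sizes at port $p$. Suppose that for all $p$ and all $0<a\le b$:
\begin{enumerate}
\item[(i)] some multiset that fits in $4T$ has at least as many elements of size at least $a$ as $F_p$;
\item[(ii)] some multiset that fits in $14T$ has at least as much volume in $[a,b]$ as $F_p$.
\end{enumerate}
Then $F$ has a fractional allocation of load at most $216T$.
\end{lemma}
\begin{IEEEproof}
Identify core $k$ with the interval $(k-1,k]$. For $s$ in this interval, put $u_d(s)=1/\theta^k(d)$ if $k$ is admissible for $d$, and $u_d(s)=0$ otherwise. Let $U(d)=\int_0^Ku_d$.

We first record a capacity inequality. If $E$ fits in $\lambda T$, $\phi\ge0$, and $\phi(d)u_d(s)\le v(s)$ for all $d$ and $s$, then
\begin{equation}\label{eq:dual}
\sum_{d\in E}\phi(d)\le\lambda T\int_0^Kv.
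\end{equation}
Indeed, $\phi(d)\le\theta^k(d)\int_{k-1}^kv$ for each admissible $k$. Averaging over the allocation of $d$ and summing over $E$ gives \eqref{eq:dual}.

Say that $d$ is \textit{centered at $x$} if both $\int_0^xu_d$ and $\int_x^Ku_d$ are at least $U(d)/3$. These points $x$ form an interval on which $u_d$ integrates to $U(d)/3$. Allocate each flow of size $d$ with density $3u_d/U(d)$ on this interval. The load of port $p$ on core $k$ is then at most $3\int_{k-1}^kZ(x)\,dx$, where
\[
Z(x)=\sum_{d\in F_p\text{ centered at }x}\frac1{U(d)}.
\]
It suffices to show that $Z(x)\le72T$.

Fix $x$, and let $r=r^{\lceil x\rceil}$, $U^-(d)=\int_0^xu_d$, and $U^+(d)=\int_x^Ku_d$. For a centered size, $U^-$ and $U^+$ are within a factor of $2$ of each other. Since $U^+>0$, all cores up to $\lceil x\rceil$ are admissible for it. We divide the terms of $Z(x)$ into two classes. An empty class contributes nothing.

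\textit{Sizes $d\le r\delta$.} Here $\delta>0$ and $x/(2\delta)\le U^-(d)\le x/\delta$. Thus $3x/(4\delta)\le U(d)\le3x/\delta$. If $a$ is the smallest size in the class, each term is at most $4/U(a)$. By (i) and \eqref{eq:dual} with $\phi=\chi_a$ and $v=u_a$, there are at most $4TU(a)$ terms. The class contributes at most $16T$.

\textit{Sizes $d>r\delta$.} Let $a$ and $b$ be the smallest and largest sizes in the class. For any $a\le d\le d'\le b$,
\begin{align}
d\,u_d(s)&\le d'u_{d'}(s)&&\text{for }s\le x,\label{eq:fast}\\
d'u_{d'}(s)&\le2d\,u_d(s)&&\text{for }s>x.\label{eq:slow}
\end{align}
For \eqref{eq:fast}, the core is admissible for $b$, and $d/\theta^k(d)$ is nondecreasing in $d$. For \eqref{eq:slow}, a core admissible for $d'$ is admissible for $d$, and $d'/\theta^k(d')\le r^k\le2d/\theta^k(d)$ because $r^k\delta\le r\delta<d$.

Apply \eqref{eq:dual} with $\phi(d)=d\,\mathbf 1[a\le d\le b]$, taking $v=b\,u_b$ on $(0,x]$ and $v=2a\,u_a$ on $(x,K]$. By (ii), the volume of $F_p$ in $[a,b]$ is at most $14TB$, where $B=bU^-(b)+2aU^+(a)$. For every $d$ in the class, the centering of $a$ and $b$, followed by \eqref{eq:fast} and \eqref{eq:slow}, gives
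\begin{align*}
B&\le2bU^+(b)+4aU^-(a)\\
&\le4dU^+(d)+4dU^-(d)=4dU(d).
\end{align*}
Hence $1/U(d)\le4d/B$, and the class contributes at most $56T$. Adding the two classes gives $Z(x)\le72T$.
\end{IEEEproof}

\subsubsection{Safety of the Postponed Set}
There can be $\Theta(\log^2K)$ intervals of outer bands, and postponing a set for each would lose a second logarithm. The merging step avoids this loss.

\begin{lemma}[Three-Block Cover]\label{lem:cover}
Every nonempty interval $V\subseteq\{1,\dots,n\}$ is covered by at most three blocks $V'\in\mathcal V$, each with $\Lambda(\phi_{V'})\le\Lambda(\phi_V)$.
\end{lemma}
\begin{IEEEproof}
Consider the first partition in which $V$ does not contain two adjacent blocks. In this partition, $V$ meets at most three blocks. At each earlier merge, two adjacent blocks inside $V$ were available. By monotonicity, the block actually created had value at most $\Lambda(\phi_V)$. Any other block that meets $V$ is a singleton inside $V$, so it satisfies the same bound.
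\end{IEEEproof}

\begin{lemma}[Universal Postponement Bound]\label{lem:safe}
The set $X_K(W)$ has weight at most $(12\kappa+11)W$. It is safe for $W$ in both modes on every network with at most $K$ cores. If $K$ is at least the total number of flows, it is safe on every network.
\end{lemma}
\begin{IEEEproof}
If $n\ge1$, then $|\mathcal V|=2n-1$. In all cases $|\Phi|\le6\kappa+5$. Since $w(Y_0)\le W$, the weight bound follows.

Let $S=\M\setminus X_K(W)$, and assume $S\ne\emptyset$. Suppose that $\omega_\sigma(T)\le W$, and let $A$ be the set that $\sigma$ completes by $T$. For $m\in S$, the coflows released no earlier than $C_m$ weigh more than $W$. One of them is in $A$, so $a_m\le T$ and $T>\delta$. The sizes of $A$ at any one port fit in $T$. By \eqref{eq:up}, $S$ has no oversized flow. By \eqref{eq:down} and the integrality of counts, every size $d$ of level $j$ satisfies the following.
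\begin{itemize}
\item[($*$)] At some port, $A$ has more than $2^{j-1}$ flows of size at least $d$.
\end{itemize}

\textit{Outer flows.} Let $F$ consist of the flows of $S$ in outer bands. Fix a port $p$ and an outer band $P$ of level $j$. By \eqref{eq:up}, $F_p$ has at most $2^{j+1}$ elements of size at least $\min P$. Apply ($*$) to $\max P$ and take four copies of the sizes at the resulting port. They fit in $4T$ and include more than $2^{j+1}$ elements of size at least $\max P$.

This has two consequences. First, the elements of $F_p$ in any one outer band fit in $4T$, and in particular have admissible cores. Second, condition (i) of Lemma~\ref{lem:dom} holds: use the band of the smallest element of $F_p$ that is at least $a$, if there is one.

For condition (ii), the outer bands contained in $[a,b]$ form an interval $V$, and at most two other outer bands meet $[a,b]$. By Lemma~\ref{lem:cover}, \eqref{eq:up}, and \eqref{eq:down}, there is a port $p'$ with
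\[
\phi_V(S,p)\le6\Lambda(\phi_V)\le6\phi_V(A,p').
\]
This is trivial if $V$ is empty. Take six copies of the sizes of $A$ at $p'$, together with the elements of $F_p$ in the two boundary bands. This multiset fits in $(6+4+4)T$ and has at least as much volume in $[a,b]$ as $F_p$. Lemma~\ref{lem:dom} now allocates $F$ with load at most $216T$.

\textit{Inner flows.} Suppose that there is an inner band, and let $b$ be the largest inner size. Let $R'$ be the total rate of the cores admissible for $b$. We claim that $R'\ge R/2$.

Only the non-splitting mode needs an argument. By ($*$), $A$ has at least $2^\kappa\ge K$ flows of size at least $b$ at one port. In $\sigma$ they use cores admissible for $b$, and none transmits before time $\delta$. Hence $Kb\le R'(T-\delta)$. Every inadmissible core has $r^k(T-\delta)<b$, so $(R-R')(T-\delta)\le Kb$. The claim follows.

By ($*$) at level $J$, we have $2^{J-1}\delta\le KT$. By \eqref{eq:up}, $S$ has at most $2^{J-\kappa+1}$ inner flows per port, so their reconfiguration delays total at most $4T$. Applying \eqref{eq:up} and \eqref{eq:down} to $d\mapsto d$ bounds their volume per port by $2RT$. Allocate a fraction $r^k/R'$ of each inner flow to every core $k$ admissible for $b$. The load is at most $4T+2RT/R'\le8T$.

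The two allocations together have load at most $224T$. Finally, the number of cores was used only for the inner flows. If $K$ is at least the number of flows, then $J\le\kappa$ and no band is inner.
\end{IEEEproof}

\subsubsection{Group Bound for Circuit Scheduling}
\begin{lemma}[Rounding Bound]\label{lem:round}
Let $T>\delta$. In either mode, a $T$-feasible set can be scheduled by the greedy scheduler in any otherwise empty window of length $24T$ that starts at or after $T$. The required allocation can be found in polynomial time.
\end{lemma}
\begin{IEEEproof}
We first form \textit{items}. An item has two ports, a probability distribution over the cores, and a duration of at most $2T$ on each core in its support. In the non-splitting mode, the items are the flows with their fractional allocation.

In the splitting mode, consider a flow of size $d$ with allocation $(z^k)$. A \textit{piece} on core $k$ carries the fraction $\alpha^k=\min\{1,r^kT/d\}$ of the flow and lasts at most $2T$. Give core $k$ the mass $2z^k/\alpha^k$. Mass times duration is at most $4z^k\theta^k(d)$. Lay the masses consecutively on a half-line in the order $k=1,\dots,K$, and make each complete unit interval an item. The cores with $\alpha^k=1$ have total mass at most $2$, and each other core has mass at most $2$. So the flow yields $O(K)$ items.

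Any choice of one piece from the support of each item covers the flow. To see this, weight the mass of core $k$ by $\alpha^k$. The total weighted mass is $2$, and the first unit interval holds at most $1$ of it. Since $\alpha^k$ is nonincreasing, the fraction chosen for an item is at least the weighted mass of the next interval, complete or not. The chosen fractions thus sum to at least $1$.

In both modes, the items have fractional load at most $4T$. Suppose that $v>0$ of their variables are fractional, and freeze the others. Keep the equation that sums the variables of each undecided item to $1$. Also keep fixed the load of each port--core pair that has at least five fractional variables. These are at most $v/2+2v/5<v$ equations, so a vertex of their solution set in $[0,1]^v$ has an integral coordinate. Move to such a vertex and repeat.

The load of a pair can change only when it has at most four fractional variables. It therefore ends at most $4T+4\cdot2T=12T$. Merging pieces of one flow on the same core and trimming excess data does not increase it.

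Under the greedy scheduler, a subflow waits only while one of its two ports is busy, as in \cite[Lemma~4]{source}. It therefore finishes within $24T$.
\end{IEEEproof}

\subsubsection{Derivation of Approximation Ratios (OCS Cores)}
Let $c=96\cdot224=21504$.

\begin{lemma}[Unfinished Weight Bound]\label{lem:order}
Let $\gamma,\mu\ge1$. Run Algorithm~\ref{alg:main} with any sets $X_0,X_1,\dots$ such that $w(X_j)\le\gamma W_j$, $X_j$ is safe for $W_j/\mu$, and $X_j=\M$ for large $j$. Its schedule $\hat\sigma$ follows $\pi$. Moreover, for every schedule $\sigma$ in the same mode and every $t\ge0$,
\[
\omega_{\hat\sigma}(ct)\le4\gamma\mu\,\omega_\sigma(t).
\]
\end{lemma}
\begin{IEEEproof}
The groups are consecutive in $\pi$ and their windows are disjoint, so $\hat\sigma$ is feasible and follows $\pi$. If a prefix is $T'$-feasible with $T'\ge b_0$, it lies in $L_\ell$ for some $b_\ell\le2T'$. It therefore finishes by $96T'$.

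No coflow can finish before $b_0$, so the inequality is trivial for $t<b_0$. Let $t\ge b_0$. If $\omega_\sigma(t)=0$, the whole workload is $t$-feasible and finishes by $96t$.

Otherwise, take the least $j$ with $W_j\ge\mu\,\omega_\sigma(t)$. Then $W_j\le2\mu\,\omega_\sigma(t)$. The coflows of rank greater than $j$ form a prefix that avoids $X_j$. This prefix is $224t$-feasible and finishes by $ct$. The remaining coflows weigh at most $\sum_{i\le j}\gamma W_i\le2\gamma W_j\le4\gamma\mu\,\omega_\sigma(t)$.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Algorithm~\ref{alg:main} is a deterministic polynomial-time order-based algorithm whose order depends only on the workload and $K$. On every network with at most $K$ cores, for any rates, any $\delta\ge0$, and arbitrary release times, it has ratio at most $4c(12\lceil\log_2K\rceil+11)$ in either mode.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:safe}, Lemma~\ref{lem:order} applies with $\gamma=12\kappa+11$ and $\mu=1$. Integrate its inequality and use \eqref{eq:cost}.
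\end{IEEEproof}

\begin{thm}\label{thm:suf}
Let $g\ge1$ be nondecreasing, with $\sum_K1/(Kg(K))<\infty$. There is a deterministic order-based algorithm with a network-oblivious rule that has ratio $O(g(K))$ on all $K$-core networks for all $K$, in either mode and with arbitrary release times. The hidden constant depends only on $g$.
\end{thm}
\begin{IEEEproof}
Let $K_{-1}=1$ and $K_i=2^{2^i}$ for $i\ge0$. Let $i^*\ge0$ be the least index for which $K_{i^*}$ is at least the number of flows. In Algorithm~\ref{alg:main}, use
\[
X_j=\bigcup_{i=0}^{i^*}X_{K_i}\big(W_j/g(K_{i-1})\big).
\]
These sets depend only on the workload and $g$. By Lemma~\ref{lem:safe}, $w(X_j)\le\gamma W_j$ for
\[
\gamma=1+\sum_{i\ge0}\frac{12\cdot2^i+11}{g(K_{i-1})}.
\]
For $i\ge2$, the range $K_{i-2}<K\le K_{i-1}$ spans $2^{i-2}$ doublings. It contributes at least $2^{i-3}/g(K_{i-1})$ to $\sum_K1/(Kg(K))$. Hence $\gamma$ is finite.

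Given a $K$-core network, take the least $i\in\{0,\dots,i^*\}$ with $K_i\ge K$, or $i=i^*$ if there is none. Then $K_{i-1}\le K$, so Lemma~\ref{lem:safe} shows that $X_j$ is safe for $W_j/g(K)$. Lemma~\ref{lem:order} with $\mu=g(K)$ gives the ratio $4c\gamma g(K)$.
\end{IEEEproof}

\textit{Remark.} The losses above come from missing information, since following an order costs only a constant. Suppose that the rule sees the whole instance. For $W<w(\M)$, find the least $b_\ell$ for which some $y\in[0,1]^{\M}$ with $\sum_mw_my_m\le W$ meets two conditions. First, $y_m=1$ whenever $a_m>b_\ell$. Second, the fraction $1-y_m$ of every flow of each $C_m$ can be allocated with load at most $b_\ell$ at horizon $b_\ell$. The complement of $\{m:y_m>1/2\}$ is then $2b_\ell$-feasible, and $b_\ell\le2T$ whenever $\omega_\sigma(T)\le W$. For $W\ge w(\M)$, postpone everything. Lemma~\ref{lem:order} applies with $\gamma=2$ and $\mu=1$. We include this for comparison only; see \cite{chen} for constant-factor scheduling with known rates.

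\subsubsection{Derivation of Approximation Ratios (EPS Cores)}
\begin{cor}\label{cor:eps}
On $K$ EPS cores in the non-splitting mode, the best ratio of an order-based algorithm with a rate-oblivious rule is $\Omega(\log K/\log\log K)$ and $O(\log K)$.
\end{cor}
\begin{IEEEproof}
Combine Theorem~\ref{thm:eps} with Theorem~\ref{thm:upper} for $\delta=0$.
\end{IEEEproof}

Table~\ref{tab:summary} collects the OCS results. Each row holds in both modes, for zero as well as arbitrary release times.

\begin{table}[t]
\centering
\caption{Best Ratios of Order-Based Algorithms on $K$ OCS Cores}
\label{tab:summary}
\begin{tabular}{ll}
\toprule
Ordering rule & Ratio\\
\midrule
Port-based & $\Theta(K)$\\
Network-oblivious & $O(g(K))$ iff $\sum_K1/(Kg(K))<\infty$\\
Rate-oblivious & $\Theta(\log K)$\\
Unrestricted & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:end}
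This paper determines, up to constant factors, how much the $O(K)$ guarantee for order-based coflow scheduling on $K$ OCS cores can be improved. An order computed from port volumes and flow counts cannot avoid a linear ratio, however the flows are allocated. Reading the individual flow sizes reduces the best ratio to $\Theta(\log K)$ without revealing any core rate. If the number of cores is hidden as well, the attainable ratios are characterized by the convergence of $\sum_K1/(Kg(K))$.

Two questions remain. For EPS cores without splitting, our bounds differ by a factor of order $\log\log K$. In addition, the constant in Theorem~\ref{thm:upper} is too large to improve on $32K+2$ for practical values of $K$, so a rate-oblivious order with a small constant would be of interest.

\end{document}
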